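# Inside the Convex Hull: Sharp Guarantees for Contrastive Learning on Novel Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical guarantees for contrastive learning identify each downstream label with one latent pretraining class. A recent extension charges a novel class for the distance from its mean to the convex hull of the pretraining means. It leaves open whether classes *inside* the hull can be learned.

We answer this question for tasks that group $s$ latent classes into new labels. The encoder is only assumed to be bounded and to have contrastive loss at most $\varepsilon$ with $k$ negatives. Let $N=k/\varepsilon$. When the embedding norm has the smallest order compatible with this loss, linear probes solve all binary groupings with error $O(\sqrt\varepsilon+N^{-\alpha/s})$, for an absolute constant $\alpha>0$, plus a term linear in the distribution shift. The order $1/s$ of the exponent is optimal. For every norm bound we determine the order of the largest $s$ that transfers, and of the advantage over chance beyond it. Weight sharing is essential: with separate encoders for the two views, transfer can fail at $s=4$.

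## 1 Introduction

Contrastive encoders are usually evaluated by fitting a linear classifier to labels that played no part in pretraining. These labels are often coarser than the classes that generate the positive pairs. A small contrastive loss says that the latent classes can be told apart. It is less clear why a hyperplane should separate one union of them from another.

In the latent class model, Saunshi et al. (2019) bound the downstream loss of every encoder by its contrastive loss. Their linear classifier has one weight vector per latent class, as do the refinements of Nozawa and Sato (2021), Ash et al. (2022) and Bao et al. (2022). Other analyses reach more general labels, but need an encoder that is optimal or close to optimal (Tosh et al., 2021; HaoChen et al., 2021; Awasthi et al., 2022; Lin and Mei, 2025). Luthra et al. (2026) bound the few-shot error of whitened representations by the task information they fail to capture. On the negative side, Saunshi et al. (2022) show that the loss alone can say nothing when each label contains very many disjoint augmentation sets.

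Alvandi and Rezaei (2025) extend the latent class model to shifted and novel classes. They compare a novel class with the nearest point of the convex hull of the pretraining means and charge for the residual. A mixture of pretraining classes has residual zero, yet their result does not say whether such mixtures are linearly separable.

We determine how far into the hull the contrastive loss reaches. The latent classes may overlap, and we assume nothing about within-class variance, embedding dimension or optimality of the encoder. Our contributions are:

(i) We bound the error on novel and shifted classes, with an exponent of optimal order in $s$ (Theorems 4.1 and 6.1). The main tool is a new inequality for inner products of independent random vectors (Lemma 4.2).

(ii) At every temperature we identify a capacity $\kappa$. Transfer holds for $s\ll\kappa$, and for $s\gg\kappa$ the guaranteed advantage over chance has order $\sqrt{\kappa/s}$ (Theorems 5.1 and 6.1).

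(iii) We show that these guarantees fail without weight sharing (Theorem 6.2). With weight sharing, InfoNCE never exceeds the Gaussian mutual information of the two embeddings (Proposition 6.3).

## 2 Background

**Contrastive learning.** A latent class $c\sim\rho$ carries a distribution $\mathcal D_c$ on inputs. A positive pair $(x,x^+)$ consists of two independent draws from the same $\mathcal D_c$. The negatives $x_1^-,\dots,x_k^-$ are independent draws from the marginal $\mathbb E_c\mathcal D_c$. An encoder $f$ with values in $\mathbb R^d$ has loss

$$
L_{\rm un}(f)=\mathbb E\,\ell\big(\{f(x)^\top(f(x^+)-f(x_i^-))\}_{i=1}^k\big).
$$

Here $\ell(v)$ is the logistic loss $\log(1+\sum_ie^{-v_i})$ or the hinge loss $\max(0,1-\min_iv_i)$. Throughout, $k\ge1$, $\|f\|\le R$ and $L_{\rm un}(f)\le\varepsilon$, where $0<\varepsilon\le1/2$. Define

$$
N=\frac k\varepsilon,\qquad
\gamma=\begin{cases}\frac14\log N&\text{(logistic)},\\ \frac12&\text{(hinge)},\end{cases}\qquad
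u=2+\frac{R^2}{\gamma},\qquad
\kappa=\frac{\log N}{\log u}.
$$

The quantity $R^2$ is the inverse temperature. Bounded $u$ means $R=O(1)$ for the hinge loss and $R^2=O(\log N)$ for the logistic loss. These are the smallest orders at which the loss can reach $\varepsilon$.

The letters $C$ and $\alpha$ denote positive absolute constants that may change from line to line.

**Downstream tasks.** A task $T$ is a distribution of labelled inputs. We write $\operatorname{err}(T,f)$ for the infimum of the error of affine classifiers on $f$, counting ties as errors. The classifiers in our upper bounds need no intercept.

## 3 Method and Framework

**Modeling novel classes.** Draw latent classes $c_1,\dots,c_s$. A label map $\lambda$ on $[s]$ defines a task $T_\lambda$: choose $i$ uniformly, draw $x\sim\mathcal D_{c_i}$, and attach the label $\lambda(i)$. Each label is a mixture of latent classes, so its mean lies in the convex hull of the pretraining means.

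The classes in a task may be related. We call the tuple *$\Lambda$-dependent* if each $c_i$ has law $\rho$ and the joint law has density at most $\Lambda$ with respect to $\rho^s$. For example, partition the latent classes into families of mass at least $p$, draw a family according to its mass, and draw $s$ classes from it. Then $\Lambda=p^{1-s}$ suffices.

**Modeling distribution shift.** A task $T$ is a *$\Delta$-shift* of $T_\lambda$ if the two can be coupled with equal labels and $\mathbb E\|f(x)-f(x')\|\le\Delta$. If the embeddings of class $c_i$ are translated by $\delta_i$, one may take $\Delta=\frac1s\sum_i\|\delta_i\|$, the average mean shift of Alvandi and Rezaei.

**Contrastive objective.** We use the loss only through the following lemma. Let $t(z)$ be the least $t$ with $\mathbb P(z^\top f(x^-)>t)\le N^{-1/4}$.

**Lemma 3.1.** $\ \mathbb P\big[f(x)^\top f(x^+)<t(f(x))+\gamma\big]\le8\max(\varepsilon,N^{-1/2})$.

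*Proof.* Fix a pair in this event. Each negative satisfies $f(x)^\top f(x^-)>f(x)^\top f(x^+)-\gamma$ with probability greater than $N^{-1/4}$. Let $V$ be $N^{-1/4}$ times the number of such negatives, so that $\mathbb EV\ge kN^{-1/2}$. Both losses are at least $\frac12\min(1,V)$. Since $V$ is a sum of independent variables in $[0,1]$,

$$
\mathbb E\min(1,V)\ge1-\mathbb Ee^{-V}\ge1-e^{-\mathbb EV/2}\ge\tfrac14\min(1,\mathbb EV).
$$

The conditional loss is thus at least $\frac18\min(1,kN^{-1/2})$. Markov's inequality finishes the proof. ∎

## 4 Guaranteed Binary Classification of Novel Classes

### 4.1 Upper Bound from the Unsupervised Loss

**Theorem 4.1.** Let $(c_1,\dots,c_s)$ be $\Lambda$-dependent. Then

$$
\mathbb E\sup_T\operatorname{err}(T,f)\le C\sqrt{u\varepsilon}+u^CN^{-\alpha/(us)}+\Lambda N^{-\alpha/u}+3\Delta\sqrt{s/\gamma}.
$$

The supremum is over all $\Delta$-shifts of all $2^s$ binary tasks $T_\lambda$.

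The labels and the shift may therefore be chosen by an adversary who has seen the classes and the encoder.

The proof rests on the next lemma. Onsager (1939) bounded the off-diagonal part of a positive semidefinite form from below by minus its diagonal. For noisy embeddings the diagonal $\|Z\|^2$ is far too large. The lemma replaces it by the log-partition function of two independent copies, which is what negative samples control.

**Lemma 4.2.** Let $Z_1,\dots,Z_s$ be independent bounded random vectors in $\mathbb R^d$, and let $Z_j'$ be an independent copy of $Z_j$. For every $b\in\mathbb R^s$ with $\|b\|\le1$,

$$
\log\mathbb E\exp\Big(-\sum_{i<j}b_ib_jZ_i^\top Z_j\Big)\le\frac12\sum_jb_j^2\log\mathbb Ee^{Z_j^\top Z_j'}.
$$

*Proof.* Let $G$ be standard Gaussian in $\mathbb R^d$. All $L^q$ norms refer to its law. We use two known results.

* **Beckner (1975).** Let $1<q\le2$, $1/p+1/q=1$ and $\omega=\mathrm i\sqrt{q-1}$. The operator that multiplies the Hermite component of degree $n$ by $\omega^n$ is a contraction from $L^q$ to $L^p$.
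* **Chen (2023).** If $\varphi$ is convex and Lipschitz, then $q\mapsto q^{-1}\log\mathbb Ee^{q\varphi(G)}$ is convex on $(0,\infty)$.

The second result can also be read from the formula of Boué and Dupuis (1998). For a Brownian motion $B$, that formula writes the function as $\sup_\xi\mathbb E[\varphi(B_1+q\int_0^1\xi)-\frac q2\int_0^1\|\xi\|^2]$ over adapted drifts $\xi$. This is a supremum of convex functions of $q$.

Absorb signs into the $Z_j$ and discard zero coefficients, so that $0<b_j\le1$. For $\zeta\in\mathbb C$ put

$$
H_j^\zeta(G)=\mathbb E_{Z_j}\exp\big(\zeta G^\top Z_j-\tfrac12\zeta^2\|Z_j\|^2\big).
$$

Gaussian integration gives

$$
\mathbb E_G\prod_jH_j^{\mathrm ib_j}=\mathbb E\exp\Big(-\sum_{i<j}b_ib_jZ_i^\top Z_j\Big),\qquad
\|H_j^\zeta\|_2^2=\mathbb Ee^{|\zeta|^2Z_j^\top Z_j'}.
$$

Write $F_j=\log\mathbb Ee^{Z_j^\top Z_j'}$. By Jensen's inequality,

$$
\log\|H_j^\zeta\|_2\le\tfrac12|\zeta|^2F_j\qquad\text{for }|\zeta|\le1.\tag{1}
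$$

Apply Hölder's inequality with exponents $b_j^{-2}$. It then suffices to show $\log\|H_j^{\mathrm ib_j}\|_p\le\frac12b_j^2F_j$ for $p=b_j^{-2}$. If $p\le2$, this follows from (1).

If $p>2$, put $q=1/(1-b_j^2)$ and $\zeta=\sqrt{1-b_j^2}$, so that $\omega\zeta=\mathrm ib_j$. The Hermite component of degree $n$ of $H_j^\zeta$ is proportional to $\zeta^n$. Beckner's theorem therefore gives $\|H_j^{\mathrm ib_j}\|_p\le\|H_j^\zeta\|_q$.

The function $\log H_j^\zeta$ is convex and Lipschitz, and $\|H_j^\zeta\|_1=1$. Chen's theorem on the interval $[1,2]$, followed by (1), yields

$$
\log\|H_j^\zeta\|_q\le(q-1)\log\|H_j^\zeta\|_2\le\tfrac12(q-1)\zeta^2F_j=\tfrac12b_j^2F_j.\qquad∎
$$

### 4.2 From Independent Views to Separating Hyperplanes

We first treat the softmax with infinitely many negatives. Let $\psi(z)=\log\mathbb Ee^{z^\top f(x^-)}$.

**Proposition 4.3.** Let $\|f\|\le R$, with no assumption on the loss. For $h>0$ put $v=2+R^2/h$ and

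$$
\eta=\mathbb P\big[f(x)^\top f(x^+)<\psi(f(x))+h\big].
$$

For a $\Lambda$-dependent tuple, with the same supremum as in Theorem 4.1,

$$
\mathbb E\sup_T\operatorname{err}(T,f)\le5\sqrt{v\eta}+v^{C}e^{-h/(128s)}+\Lambda e^{-h/128}+2\Delta\sqrt{s/h}.
$$

*Proof.* **Step 1 (an exponential moment).** For $\|b\|\le1$ define

$$
\Phi_b(z_1,\dots,z_s)=-\frac12\Big[\sum_{i\ne j}b_ib_jz_i^\top z_j+\sum_ib_i^2\psi(z_i)\Big].
$$

Let the $z_i$ be embeddings of independent draws from the marginal. Cut the range $[-R^2,R^2]$ of $\psi$ into at most $v^C$ intervals of length $h/64$. Suppose an interval has left endpoint $t$ and probability $\pi>0$. Two independent embeddings conditioned on this interval satisfy $\mathbb Ee^{Z^\top Z'}\le e^{t+h/64}/\pi$.

Condition each $\psi(z_i)$ on an interval, of probability $\pi_i$. Lemma 4.2 bounds the conditional expectation of $e^{\Phi_b}$ by $e^{h/128}\prod_i\pi_i^{-1}$. Averaging over the intervals gives $\mathbb Ee^{\Phi_b}\le v^{Cs}e^{h/128}$.

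Let $\theta=1/(8\sqrt v)$, and let $\mathcal G$ be the set of points of $(\theta/\sqrt s)\mathbb Z^s$ in the unit ball. A volume comparison gives $|\mathcal G|\le(C/\theta)^s$. By Markov's inequality under $\rho^s$, there is an absolute constant $C_0$ such that

$$
\mathbb E[e^{\Phi_b}\mid c_1,\dots,c_s]\le v^{C_0s}e^{h/64}\qquad\text{for all }b\in\mathcal G,\tag{2}
$$

except with probability $e^{-h/128}$. Here $z_i$ is the embedding of a draw from $\mathcal D_{c_i}$. For a $\Lambda$-dependent tuple, the exceptional probability is at most $\Lambda e^{-h/128}$. Fix a tuple satisfying (2).

**Step 2 (subpopulations).** Put $\delta=\sqrt{v\eta}+v^{C_0}e^{-h/(128s)}$. We may assume $\delta<1$. Take any probability measures $\nu_i\le\mathcal D_{c_i}/\delta$, and write $\bar z_i=\mathbb E_{\nu_i}f$ and $\bar\psi_i=\mathbb E_{\nu_i}\psi(f)$. Jensen's inequality and (2) give

$$
\mathbb E_{\nu_1\otimes\cdots\otimes\nu_s}\Phi_b\le\log\big(\delta^{-s}v^{C_0s}e^{h/64}\big)\le\frac{3h}{128}\qquad(b\in\mathcal G).
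$$

Now let $b$ be any vector of norm $1/2$. Round its coordinates independently and without bias to adjacent multiples of $\theta/\sqrt s$. The rounded vector lies in $\mathcal G$. In expectation, rounding preserves the off-diagonal sum and raises $\sum_ib_i^2\bar\psi_i$ by at most $\theta^2R^2\le h/64$. Hence

$$
\sum_{i\ne j}b_ib_j\bar z_i^\top\bar z_j+\sum_ib_i^2\bar\psi_i\ge-\frac h{16}\qquad(\|b\|=1/2).\tag{3}
$$

**Step 3 (removing bad pairs).** Call $(x,x')$ *bad* if $f(x)^\top f(x')<\psi(f(x))+h$. Let $\eta_i$ be the probability of a bad pair under $\mathcal D_{c_i}^{\otimes2}$. Its expectation over the tuple is $\eta$.

Start with $\mathcal D=\mathcal D_{c_i}$. While there is a probability measure $\nu$ with $\delta\nu\le\mathcal D$ and $\nu^{\otimes2}(\text{bad})>1/(4v)$, subtract $\delta\nu$ from $\mathcal D$. If this runs for $n$ steps, then $\eta_i\ge n\delta^2/(4v)$. So it stops after removing mass at most $4v\eta_i/\delta$. Call the remainder $\mathcal D_i^\circ$.

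Every probability measure $\nu_i\le\mathcal D_i^\circ/\delta$ now satisfies

$$
\|\bar z_i\|^2-\bar\psi_i=\mathbb E_{\nu_i^{\otimes2}}\big[f(x)^\top f(x')-\psi(f(x))\big]\ge h-\frac{h+2R^2}{4v}\ge\frac h2.
$$

Let $\mathcal K_i$ be the convex set of the means $\bar z_i$ of these measures. Omit any index for which $\mathcal K_i$ is empty; its remainder has mass less than $\delta$. Combining the last display with (3) and rescaling, we get

$$
\Big\|\sum_ib_i\bar z_i\Big\|^2\ge\frac h4\|b\|^2\qquad\text{for all }b\text{ and all }\bar z_i\in\mathcal K_i.\tag{4}
$$

**Step 4 (separation).** Fix labels $a_i\in\{\pm1\}$ and put $r=\frac12\sqrt{h/s}$. By (4), the convex hull of $\bigcup_ia_i\mathcal K_i$ has distance at least $r$ from the origin. Hence some unit vector $w$ satisfies $a_iw^\top\bar z\ge r$ for all $i$ and all $\bar z\in\mathcal K_i$.

It follows that $\mathcal D_i^\circ\{a_iw^\top f<r\}<\delta$. Otherwise the normalized restriction of $\mathcal D_i^\circ$ to this set would have its mean in $\mathcal K_i$, a contradiction. So $w$ has margin at least $r$ outside a set of task probability at most $\delta+\frac1s\sum_i4v\eta_i/\delta$.

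A $\Delta$-shift moves an embedding by $r$ or more with probability at most $\Delta/r$. Taking expectations over the tuple and using $4v\eta/\delta\le4\sqrt{v\eta}$ proves the proposition. ∎

*Proof of Theorem 4.1.* Put $\beta=\log N/(8u\gamma)$ and $h=\beta\gamma/2=\log N/(16u)$. We take $\alpha=1/2048$. The claim is trivial if $h<\log2$, so assume $h\ge\log 2$.

For $\|z\|\le R$ we have $t(z)\ge-R^2$, and also $2\beta R^2\le\frac14\log N$. Therefore

$$
\mathbb Ee^{\beta z^\top f(x^-)}\le e^{\beta t(z)}+N^{-1/4}e^{\beta R^2}\le2e^{\beta t(z)}.
$$

By Lemma 3.1, the encoder $\sqrt\beta f$ has $\eta\le8\max(\varepsilon,N^{-1/2})$ at level $h$. It has $v\le2u$, and its shift is $\sqrt\beta\Delta$. Apply Proposition 4.3 to it, and absorb the term $C\sqrt u\,N^{-1/4}$ into $u^CN^{-\alpha/(us)}$. ∎

**Discussion.** For bounded $u$, the error is small up to $s$ of order $\log N$. The classes may be strongly related, since $\Lambda$ may be a small power of $N$. The shift penalty is linear, as Alvandi and Rezaei propose, and the error is measured on the shifted inputs themselves. For large $u$, the passage to finitely many negatives loses a factor $u$ in the exponent. The next section recovers the correct threshold in that regime.

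## 5 Guarantees for Every Temperature and Label Space

In this section and the next, $c_1,\dots,c_s$ are independent.

**Theorem 5.1.**

(a) With the maximum taken over label maps with any number of labels,

$$
\mathbb E\max_\lambda\operatorname{err}(T_\lambda,f)\le C\big(\varepsilon+\sqrt{s/\kappa}\big).
$$

(b) If $\kappa\ge96$ and the labels are independent uniform signs, then for every $s$,

$$
\mathbb E\operatorname{err}(T_\lambda,f)\le\tfrac12-\alpha\min\big(1,\sqrt{\kappa/s}\big)+18\big(\varepsilon+N^{-1/8}\big).
$$

The classifier in (a) is explicit. We normalize the embeddings using unlabeled data, and then add up one example of each latent class within a label.

The first lemma says that the quantile $t(z)$ dominates every quadratic form of limited complexity. It is proved in Appendix A.

**Lemma 5.2.** Let $m\ge1$ be an integer and $U$ a subspace of dimension at most $m$. Let $0\preceq A\preceq I$ vanish on $U$ and satisfy $\operatorname{tr}A^2\le m$. Write $z=f(x)$, and let $z_U$ be its projection on $U$. Then

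$$
\mathbb P\Big[t(z)<\|z_U\|^2+\tfrac1{48}z^\top Az-\tfrac\gamma2\Big]\le N^{-1/4}u^{12m}.
$$

The normalization below is a variant of the radial scalings of Tyler (1987) and Forster (2002). It whitens at most $m$ directions.

**Lemma 5.3.** Suppose $m=\lfloor\kappa/96\rfloor\ge1$. There are a matrix $B\succ0$ and a positive function $\sigma$, determined by $m$, $\gamma$ and the marginal law of $f(x)$, with the following property. The map $g(x)=B^{1/2}f(x)/\sigma(f(x))$ and the matrix $S=\mathbb E\,gg^\top$ satisfy

$$
S\preceq I,\qquad\operatorname{tr}S^2\le m,\qquad
\mathbb P\big[g(x)^\top g(x^+)<m/48\big]\le18(\varepsilon+N^{-1/8}).
$$

*Proof.* For $0\preceq M\preceq I$ put

$$
\sigma(z)^2=\frac{z^\top Mz+\gamma}{m},\qquad Q=\mathbb E\frac{ff^\top}{\sigma(f)^2}.
$$

Apply $y\mapsto\min(y,1/y)$, with value $0$ at $0$, to the eigenvalues of $Q$. This defines a continuous map of $\{0\preceq M\preceq I\}$ into itself. By Brouwer's theorem it has a fixed point $M$.

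Obtain $B$ by applying $y\mapsto\min(1,1/y)$ to the eigenvalues $y_i$ of the corresponding $Q$. Then $S$ has eigenvalues $\min(y_i,1)$, and

$$
\operatorname{tr}S^2=\operatorname{tr}(MQ)=m\,\mathbb E\frac{f^\top Mf}{f^\top Mf+\gamma}\le m.
$$

Let $U$ be spanned by the eigenvectors with $y_i>1$, so that $\dim U\le m$. Let $A$ equal $M$ on $U^\perp$ and zero on $U$. On $U$ we have $B=M$. On $U^\perp$ we have $B=I$ and $A=S$. So Lemma 5.2 applies, with failure probability at most $N^{-1/8}$.

Write $z=f(x)$ and $z'=f(x^+)$. Apply Lemmas 3.1 and 5.2 with each view as the anchor, and average. Outside an event of the stated probability,

$$
z^\top z'\ge\tfrac\gamma2+\tfrac12\big(\|z_U\|^2+\|z'_U\|^2\big)+\tfrac1{96}\big(z^\top Az+z'^\top Az'\big).
$$

Since $I-B\succeq0$, we also have $z^\top(I-B)z'\le\frac12z^\top(I-B)z+\frac12z'^\top(I-B)z'$. Subtracting gives

$$
z^\top Bz'\ge\tfrac1{96}\big(z^\top Mz+z'^\top Mz'+2\gamma\big)\ge\tfrac m{48}\sigma(z)\sigma(z').\qquad∎
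$$

*Proof of Theorem 5.1.* Draw two independent views $x_j,x_j^+$ of each class $c_j$, and put $K_{ji}=g(x_j)^\top g(x_i^+)$. For $j\ne i$ we have $\mathbb EK_{ji}^2=\operatorname{tr}S^2\le m$. Because $\sigma>0$, a linear classifier on $g$ makes the same predictions as a linear classifier on $f$.

For (b), let $a_j$ be the labels and $\zeta_j$ independent standard Gaussians. Use the weight vector $\sum_ja_j|\zeta_j|g(x_j)$. Given the views, its signed score at $x_i^+$ has the law of

$$
|\zeta|K_{ii}+V_i\zeta',\qquad V_i^2=\sum_{j\ne i}K_{ji}^2,
$$

where $\zeta,\zeta'$ are independent standard Gaussians. If $K_{ii}\ge m/48$, the error probability is $\pi^{-1}\arctan(V_i/K_{ii})\le\pi^{-1}\arctan(48V_i/m)$. By concavity, the expectation of this bound is at most

$$
\frac1\pi\arctan\Big(48\sqrt{\frac sm}\Big)=\frac12-\frac1\pi\arctan\Big(\frac1{48}\sqrt{\frac ms}\Big).
$$

Adding the failure probability from Lemma 5.3 proves (b). Part (a) needs a bound uniform over labels, which is given in Appendix B. ∎

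## 6 Theoretical Analysis

**Matching lower bounds.** The examples for the next two theorems are in Appendix C.

**Theorem 6.1.** There is an absolute constant $C_1$ such that the following holds for all $k$, $\varepsilon$ and $R^2\ge C_1\gamma$. In each case there are a latent class model and an encoder with $\|f\|\le R$ and $L_{\rm un}(f)\le\varepsilon$ that have the stated property.

(a) For every even $s$ and every balanced binary $\lambda$, $\ \mathbb E\operatorname{err}(T_\lambda,f)\ge\alpha N^{-C/s}$.

(b) For every $s$ and independent uniform signs, $\ \mathbb E\operatorname{err}(T_\lambda,f)\ge\frac12-C\sqrt{(1+\kappa)/s}$.

Suppose $u$ is a sufficiently large constant and $\varepsilon\le N^{-1/s}$, which always holds for $k=1$. Then Theorems 4.1 and 6.1(a) show that the worst-case error is $N^{-\Theta(1/s)}$, up to constant factors.

Theorems 5.1 and 6.1(b) show that the threshold is $s\asymp\kappa$. For $s\ge\kappa\ge96$, the worst-case advantage is $\Theta(\sqrt{\kappa/s})$, as long as $\varepsilon+N^{-1/8}$ is at most a small multiple of this quantity. In particular, distance zero from the convex hull does not by itself ensure transfer.

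**The role of weight sharing.** Consider the two-encoder loss $\mathbb E\,\ell(\{f(x)^\top(\tilde f(x^+)-\tilde f(x_i^-))\}_i)$. The Jensen argument of Saunshi et al. (2019) still certifies $f$, with the class means of $\tilde f$ as weights. No argument of that generality can prove our theorems.

**Theorem 6.2.** As $N\to\infty$, there are models and encoders $f,\tilde f$ with two-encoder loss at most $\varepsilon$ and norms at most $R=\exp(O((\log\log N)^3))$, such that $f(x)$ determines the latent class and

$$
\mathbb E\operatorname{err}(T_\lambda,f)\ge\frac12-\frac1s-o(1)
$$

for every even $s\le\log N$ and every balanced binary $\lambda$.

At $s=4$ the error is at least $1/4-o(1)$. With a shared encoder and the same $N$ and $R$, Theorem 5.1 gives error $O(\varepsilon)+o(1)$ for all $s\ll\log N/(\log\log N)^3$.

**InfoNCE and linear correlation.** Mutual information is invariant under invertible maps, so it cannot explain linear probing (Tschannen et al., 2020). With a shared encoder, the InfoNCE value

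$$
I(f)=\mathbb E\big[f(x)^\top f(x^+)-\psi(f(x))\big]
$$

can only be earned through linear correlation.

**Proposition 6.3.** Let $r_1,r_2,\dots$ be the canonical correlations between $f(x)$ and $f(x^+)$. For every bounded encoder, $I(f)\le-\frac12\sum_i\log(1-r_i^2)$.

The right side is the mutual information of a Gaussian pair with the same covariances. The proof is in Appendix A.

## 7 Conclusion and Future Work

A small contrastive loss guarantees linear transfer to mixtures of up to order $\kappa$ pretraining classes, and this order cannot be improved. The guarantee comes from the positive semidefiniteness of a shared inner product.

The results have limits. The constants are large, so the theorems describe scaling and are not numerical certificates at current batch sizes. We do not know whether the term $\sqrt{u\varepsilon}$ in Theorem 4.1 can be improved. The factor $u$ in its exponent is absent with infinitely many negatives (Proposition 4.3), and removing it for finite $k$ is open.

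## A Quadratic Forms and Inner Products

The next lemma combines the moment method of Welch (1974) with the norm of Bargmann (1961).

**Lemma A.1.** Let $Z,Z'$ be i.i.d. bounded random vectors and let $A$ be symmetric.

(i) If $\|A\|<1$ and $\omega$ is a bounded real function, then

$$
\big(\mathbb E\,\omega(Z)e^{Z^\top AZ/2}\big)^2\le\det(I-A^2)^{-1/2}\ \mathbb E\,\omega(Z)\omega(Z')e^{Z^\top Z'}.
$$

(ii) If $\|A\|\le1$ and $\operatorname{tr}A^2\le m$ for an integer $m\ge1$, then $\big(\mathbb E(Z^\top AZ)^m\big)^2\le9^m\,\mathbb E(Z^\top Z')^{2m}$.

*Proof.* Work in an eigenbasis of $A$. For a power series $F=\sum_{\mathbf n}F_{\mathbf n}z^{\mathbf n}$ put $\|F\|^2=\sum_{\mathbf n}\mathbf n!\,F_{\mathbf n}^2$. Cauchy–Schwarz gives

$$
\big(\mathbb E\,\omega(Z)F(Z)\big)^2\le\|F\|^2\sum_{\mathbf n}\frac{(\mathbb E\,\omega(Z)Z^{\mathbf n})^2}{\mathbf n!}=\|F\|^2\,\mathbb E\,\omega(Z)\omega(Z')e^{Z^\top Z'}.
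$$

The identity $\sum_j\binom{2j}j(a/2)^{2j}=(1-a^2)^{-1/2}$ shows that $\|e^{z^\top Az/2}\|^2=\det(I-A^2)^{-1/2}$. This proves (i).

For $F=(z^\top Az)^m$, the same argument restricted to degree $2m$ gives $(\mathbb EF)^2\le\|F\|^2\,\mathbb E(Z^\top Z')^{2m}/(2m)!$. The component of degree $2m$ of $e^{z^\top Az/\sqrt8}$ is $F/(8^{m/2}m!)$. Hence

$$
\frac{\|F\|^2}{(2m)!}\le\frac{8^m}{\binom{2m}m}\det(I-A^2/2)^{-1/2}\le4^me^{m/2}\le9^m.\qquad∎
$$

*Proof of Lemma 5.2.* Partition the exceptional set of embeddings into cells according to three quantities.

* The position of $z_U$, to diameter $\sqrt\gamma/2$. This needs at most $(1+8R/\sqrt\gamma)^m\le u^{3m}$ pieces.
* The value of $\|z_U\|^2$, in intervals of length $\gamma/4$. This needs at most $u^2$ pieces.
* The value of $z^\top Az$, in $[0,6\gamma]$ or in some $(\theta,2\theta]$ with $\theta=2^j\cdot6\gamma$ and $j\ge0$. This needs at most $u$ pieces.

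Fix a cell of probability $\pi>0$ and draw $z,z'$ independently from it. Let $Y$ be the inner product of their projections on $U^\perp$. Every moment $\mathbb EY^j$ is the squared norm of a moment tensor, so it is nonnegative.

Within the cell, $z_U^\top z_U'\ge\|z_U\|^2-\gamma/4$. Also $z^\top z'\le t(z)$ except with some probability $p\le N^{-1/4}/\pi$. Since $z$ is exceptional, outside that event we have

$$
Y\le z^\top Az/48-\gamma/4.
$$

Suppose first that $z^\top Az\le6\gamma$ on the cell. Then $0\le\mathbb EY\le-(1-p)\gamma/8+pR^2$, so $p\ge u^{-3}$.

Otherwise put $a=\theta/24\ge\gamma/4$. Then $Y\le a$ except with probability $p$. Lemma A.1(ii) gives $\mathbb EY^{2m}\ge(\theta/3)^{2m}=(8a)^{2m}$. All terms in the binomial expansion of $(a+Y)^{2m+1}$ have nonnegative expectation, and odd powers are increasing. Therefore

$$
a(8a)^{2m}\le\mathbb E(a+Y)^{2m+1}\le(2a)^{2m+1}+p(a+R^2)^{2m+1}.
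$$

This yields $p\ge(1+4R^2/\gamma)^{-2m-1}\ge u^{-4m-2}$.

In both cases $\pi\le N^{-1/4}u^{4m+2}$. There are at most $u^{3m+3}$ cells, and $7m+5\le12m$. ∎

*Proof of Proposition 6.3.* Let $\mu=\mathbb Ef$, $Z=f(x)-\mu$, $\Sigma=\operatorname{Cov}f(x)$ and $M=\operatorname{Cov}(f(x),f(x^+))$. On the range of $\Sigma$, the matrix $A=\Sigma^{-1/2}M\Sigma^{-1/2}$ has eigenvalues $r_i$. We may assume all $r_i<1$. Put

$$
\omega(Z)=\exp\big(\tfrac12\|\mu\|^2+\mu^\top Z-\tfrac12\psi(\mu+Z)\big).
$$

For independent embeddings $f,f'$, the AM–GM inequality and symmetry give

$$
\mathbb E\,\omega(Z)\omega(Z')e^{Z^\top Z'}=\mathbb Ee^{f^\top f'-\psi(f)/2-\psi(f')/2}\le\mathbb Ee^{f^\top f'-\psi(f)}=1.
$$

Lemma A.1(i) and Jensen's inequality now imply

$$
\|\mu\|^2-\mathbb E\psi(f)+\operatorname{tr}(A\Sigma)\le-\tfrac12\log\det(I-A^2).
$$

Since $\operatorname{tr}(A\Sigma)=\operatorname{tr}M$, the left side is $I(f)$. ∎

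## B Proof of Theorem 5.1(a)

We may assume $s\le m=\lfloor\kappa/96\rfloor$, since otherwise the claim is trivial. Give label $l$ the weight vector $\sum_{\lambda(j)=l}g(x_j)$. Define

$$
E_i=\max_l\Big|\sum_{j\ne i,\ \lambda(j)=l}K_{ji}\Big|,\qquad
\Gamma=\max_{a\in\{\pm1\}^s}\sum_i\Big|\sum_{j\ne i}a_jK_{ji}\Big|.
$$

The view $x_i^+$ is classified correctly if $K_{ii}\ge m/48$ and $E_i<m/96$. Give each label an independent uniform sign $e_l$. Jensen's inequality shows that $E_i\le\mathbb E_e|\sum_{j\ne i}e_{\lambda(j)}K_{ji}|$. Hence $\sum_iE_i\le\Gamma$ for every $\lambda$, and

$$
\mathbb E\max_\lambda\operatorname{err}(T_\lambda,f)\le18(\varepsilon+N^{-1/8})+\frac{96\,\mathbb E\Gamma}{sm}.\tag{5}
$$

We bound $\Gamma$ in the manner of the cut-norm estimates of Rudelson and Vershynin (2007). For i.i.d. vectors $\xi_1,\dots,\xi_n$ and a bounded set $\mathcal W$, symmetrization and contraction give

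$$
\mathbb E\sup_{w\in\mathcal W}\sum_i|w^\top\xi_i|\le n\sup_{w\in\mathcal W}\mathbb E|w^\top\xi_1|+2\,\mathbb E\sup_{w\in\mathcal W}\sum_ie_iw^\top\xi_i.\tag{6}
$$

For a uniformly random $J\subseteq[s]$ we have $\Gamma\le4\,\mathbb E_J\Gamma_J$, where $\Gamma_J=\max_a\sum_{i\notin J}|\sum_{j\in J}a_jK_{ji}|$. For fixed $J$, the views $(x_j)_{j\in J}$ and $(x_i^+)_{i\notin J}$ are independent draws from the marginal.

Apply (6) with $\xi_i=g(x_i^+)$ and $\mathcal W=\{\sum_{j\in J}a_jg(x_j):a_j=\pm1\}$. This gives

$$
\mathbb E\Gamma_J\le s\,\mathbb E\max_a\Big\|\sum_{j\in J}a_jS^{1/2}g(x_j)\Big\|+2s\sqrt{sm}.
$$

Apply (6) again, with the unit ball and $\xi_j=S^{1/2}g(x_j)$. Since $S\preceq I$ and $\operatorname{tr}S^2\le m$, the remaining expectation is at most $s+2\sqrt{sm}$. Thus $\mathbb E\Gamma\le4s^2+16s\sqrt{sm}$. Substitute this in (5) and use $N^{-1/8}\le C/\sqrt\kappa$. ∎

## C Lower Bounds

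Both losses satisfy $\ell(v_1,\dots,v_k)\le\sum_i\ell(v_i)$. It therefore suffices to make the loss with one negative at most $1/N$. The Gaussian and VC estimates below are standard (Vershynin, 2018).

*Proof of Theorem 6.1(a).* Let $c\sim\mathcal N(0,I_d)$ and $\mathcal D_c=\mathcal N(c,I_d)$. For a large absolute constant $K$ put

$$
f(x)=8\sqrt{\gamma/d}\;x\,\mathbf 1\{\|x\|\le K\sqrt d\}.
$$

Then $\|f\|^2\le64K^2\gamma$. The products $x^\top x^+$ and $x^\top x^-$ concentrate around $d$ and $0$. So the contrastive margin is at least $16\gamma$ except with probability $Ce^{-\alpha d}$. The loss with one negative is at most $N^{-4}+C\gamma e^{-\alpha d}$, which is at most $1/N$ for a suitable $d=\lceil C\log N\rceil$.

First ignore the truncation. A constant classifier has error at least $1/2$. For any other affine classifier, normalize the weight vector to a unit vector $w$. The intercept does not help one of the two labels. Each of the $s/2$ classes with that label has error at least $\bar\Phi(|w^\top c_i|)$, where $\bar\Phi$ is the Gaussian tail.

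The average of $|w^\top c_i|$ over those classes is at most $\sqrt{2/s}$ times the operator norm of $[c_1,\dots,c_s]$. That norm has expectation at most $\sqrt s+\sqrt d$. Since $\bar\Phi$ is convex and decreasing on $[0,\infty)$, the expected optimal error is at least

$$
\tfrac12\bar\Phi\big(\sqrt2+\sqrt{2d/s}\big)\ge\alpha e^{-4d/s}.
$$

Truncation changes this by at most $\mathbb P(\|x\|>K\sqrt d)$. For $K$ large enough, that probability is at most $\frac\alpha2e^{-2d}$. As $s\ge2$, the claim follows. ∎

*Proof of Theorem 6.1(b).* Take $C_1\ge64$, so that $r=4\sqrt\gamma/R\le1/2$. Let

$$
n=\lceil\log(2N)/\log(1/r)\rceil\le C(1+\kappa).
$$

Let $c$ be uniform in the unit ball of $\mathbb R^n$, let $\mathcal D_c$ be the point mass at $c$, and put $f(c)=R\big(c,\sqrt{1-\|c\|^2}\big)$.

The contrastive margin is $\frac12\|f(c)-f(c^-)\|^2\ge0$. It is at least $8\gamma$ unless $\|c-c^-\|<r$, which has probability at most $r^n\le1/(2N)$. So the loss with one negative is at most $1/(2N)+N^{-2}\le1/N$.

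Affine classifiers in $\mathbb R^{n+1}$ have VC dimension $n+2$. Their expected largest correlation with $s$ independent signs is therefore at most $C\sqrt{(n+2)/s}$. ∎

*Proof of Theorem 6.2.* Put $t=\lceil\log_2(2N)\rceil$, $q=t^4$, $n=tq$ and $\eta=1/\log t$. A class is a uniform word $c\in[q]^t$. An input consists of $c$ and independent variables $E_{j,a}$, indexed by $[t]\times[q]$. Each is exponential with rate $\eta$, capped at $\eta^{-1}\log(n/\eta)$. Define

$$
f(x)_{j,a}=-(2n)^{E_{j,a}}\,\mathbf 1\{a\ne c_j\},\qquad
\tilde f(x)_{j,a}=\log(2N)\,\mathbf 1\{a=c_j\}.
$$

The norm bounds hold, and the zeros of $f(x)$ determine $c$. The similarity is $0$ within a class and at most $-\log(2N)$ between different classes. Two classes coincide with probability at most $1/(2N)$. So the loss with one negative is at most $1/N$.

With probability at least $1-s^2t/q\ge1-1/t$, the zero sets of the $s$ classes are disjoint. Fix such classes and an affine classifier $(w,w_0)$ with $w\ne0$. Use the same variables $E$ for all $s$ classes, which does not change the average error.

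Consider the numbers $|w_0|$ and $|w_e|(2n)^{E_e}$, where $e$ ranges over coordinates. We claim that, with probability at least $1-3\eta$, one of them is at least $2n$ times each of the others. This is the exponential-shift argument of Miller et al. (2013).

Removing the caps costs probability at most $\eta$. Then put $Y_e=\log_{2n}|w_e|+E_e$ for $w_e\ne0$. For every real $y$ we have $\mathbb P(Y_e\ge y+1)\ge e^{-\eta}\,\mathbb P(Y_e\ge y)$. Condition on the other variables and sum over $e$. For every $y\in[-\infty,\infty)$ this gives

$$
\mathbb P\big[\text{some }Y_e\text{ exceeds }y\text{ and all other }Y_{e'}\text{ by at least }1\big]\ge e^{-\eta}\,\mathbb P[\max_eY_e\ge y].
$$

Let $y_0=\log_{2n}|w_0|$. Taking $y=y_0$ shows that a coordinate leads by less than $1$ with probability at most $\eta$. Taking $y=y_0-1$ shows the same for the intercept. This proves the claim.

On the event of the claim, the leading term exceeds the sum of all the others in absolute value. It is absent for at most one of the $s$ classes, because their zero sets are disjoint. So at least $s-1$ classes receive the same prediction, and at least $s/2-1$ of them are misclassified. The error is at least $(1-3\eta)(\frac12-\frac1s)$. Constant classifiers have error at least $1/2$, which completes the proof. ∎
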